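# WITHIN-TAIL ORDERING AND EXPECTED GAIN: A SHARP SUM RULE FOR RANK-BASED EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scoring models are often judged by rank correlation and then used to allocate resources. Recent work found that such models can order the best outcomes backwards, but gave no general account of what this costs or when it must happen. We prove a sum rule that addresses both questions. For any outcome law with a continuous positive density and mild tail regularity, the expected gain of an allocation equals a multiple of its overall rank covariance plus a nonnegative mixture of its rank covariances within the true top and bottom groups. No noise model is assumed. The weights are explicit, and the multiple is optimal for each law. For unimodal outcomes, a rank-proportional allocation that reverses in no tail earns at least a fraction $\rho_S/3$ of the gain from perfect ranking. For a Gaussian marginal the sharp fraction is $2\sqrt2\,\rho_S/3$. Conversely, if outcomes are unimodal and their mean is unpredictable, every shortlist that is not independent of the outcome must reverse in some tail. The within-top correlation $W_T$ has the same sign as our statistic for shortlists, but it re-ranks continuous scores inside each tail. For such scores and unimodal outcomes, $W_T$ and its bottom counterpart certify positive gain if they stay uniformly above $1/2$ at every tail fraction. No smaller constant works for all such laws.

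## 1 INTRODUCTION

A model that ranks assets or compounds is usually evaluated in ranks, while its user is paid in outcomes. The classical link between the two is that gain is proportional to correlation (Brogden, 1946; Grinold, 1994). This link assumes a linear regression of outcome on score, which a rank correlation cannot verify.

Anonymous (2026) identified something that aggregate Spearman correlation $\rho_S$ misses. Their statistic $W_T$ is the rank correlation among the candidates with the highest realised outcomes. It was negative for all 161 of their standard-loss financial models, and it tended to fall as $\rho_S$ rose. They gave noise conditions that prevent this reversal for the Bayes score, and constructions that produce it. They did not identify a general cause, and their evidence on the value of $W_T$ for decisions was empirical.

We show that gain, aggregate correlation and within-tail ordering satisfy an exact identity. For example, let the outcome $Y$ have a standard Laplace marginal, and let $R\in(0,1)$ be the rank of any atomless score. Then

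$$6\operatorname{Cov}(R,Y)=2\rho_S+\int_0^{1/2}\big[C_T(q)+C_B(q)\big]\,dq. \tag{1}$$

Here $C_T(q)$ and $C_B(q)$ measure whether $R$ favours the better candidates within the true top and bottom $q$-fractions (Definition 1). If neither tail is reversed, $\rho_S$ gives a lower bound on gain. If no gain is available, as in an efficient market, the tail statistics must average exactly $-2\rho_S$.

The paper makes three contributions.

- **An optimal sum rule.** We construct an identity of the form (1), with nonnegative weights, for every regular outcome law (Definition 2). Its coefficient on aggregate correlation is the largest possible. The sign of this coefficient determines exactly when the absence of reversal excludes a loss (Theorem 1).
- **Guaranteed gain and forced reversal.** For regular unimodal laws the coefficient is positive and has a simple form (Theorem 2). We obtain sharp gain guarantees for arbitrary fitted models, and a cause of reversal that needs no noise model (Corollaries 1 and 2).
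- **A sharp threshold for re-ranked scores.** Re-ranking a continuous score inside a fixed tail has a second-order effect under weak dependence (Proposition 2). Over all dependence structures and regular unimodal laws, it moves the threshold for certifying gain from $0$ to exactly $1/2$ (Theorem 3).

## 2 Related Work

**Within-top reversal.** The closest work is Anonymous (2026), which supplies $W_T$, its bottom counterpart $W_B$, and the comparison of allocations within a fixed true-top group. Denrell and Liu (2012) show that extreme performance can indicate noise rather than skill. Christoffersen and Diebold (2006) relate the predictability of return direction to volatility. These accounts work within specified models. Our sum rule restricts only the marginal law of the outcome.

**Correlation and decision value.** Brogden (1946) interprets Pearson correlation as the fraction of the ideal selection gain that a predictor attains under linear regression. Grinold (1989; 1994) develops the corresponding rules for portfolios. Recent work optimises rank correlation directly (Lin et al., 2026) or compares it empirically with trading performance (PEG-Bench, 2026). Corollary 1 is a rank version of Brogden's rule, with tail ordering in place of linearity. The ratio it bounds is the Gini correlation of Schechtman and Yitzhaki (1987).

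**Positive dependence.** We start from the covariance representation of Hoeffding (1940), which gives nonnegative gain under positive quadrant dependence (Lehmann, 1966). Non-reversal does not imply quadrant dependence (Section 4.1), so that argument does not apply. For two groups, the probability that one outcome exceeds the other after truncation was studied by Zardasht and Asadi (2010). Our extremal construction resembles the ironing of Myerson (1981). The use of medians in Theorem 3 adapts the standard argument for the $3/4$ bound on cycles of intransitive random variables, a bound due to Usiskin (1964).

## 3 Problem Formulation

### 3.1 Within-tail ordering of an allocation

Let $Y$ be an atomless outcome with uniform rank $U$. For $q\in(0,1]$, the true top and bottom groups are $\mathcal T_q=\{U\ge1-q\}$ and $\mathcal B_q=\{U\le q\}$. In either group, $V$ denotes the outcome rank rescaled to be uniform on $(0,1)$.

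An *allocation* is an integrable random variable $H$, the resources given to a candidate. Its *gain* over an equal division of the same budget is $\operatorname{Cov}(H,Y)$. A *shortlist* is an indicator $H=\mathbf 1_S$. A *rank allocation* is the uniform rank $H=R$ of an atomless score $F$.

**Definition 1** (Within-Tail Ordering). *Put*

$$C_T(q)=12\operatorname{Cov}(H,V\mid\mathcal T_q),\qquad C_B(q)=12\operatorname{Cov}(H,V\mid\mathcal B_q),$$

*and $\rho=12\operatorname{Cov}(H,U)=C_T(1)=C_B(1)$. The allocation is non-reversing if $C_T(q)\ge0$ and $C_B(q)\ge0$ for all $q\in(0,1]$.*

**Interpretation.** A positive $C_T(q)$ means that, among the realised winners, more resources go to the better ones. For a rank allocation, $\rho=\rho_S(F,Y)$. An allocation is non-reversing whenever $E[H\mid Y]$ is non-decreasing in $Y$.

**Relation to $W_T$.** Write $W_T(q)=\rho_S(F,Y\mid\mathcal T_q)$, and define $W_B(q)$ likewise. If $F=H$ is a shortlist containing a share $\alpha\in(0,1)$ of $\mathcal T_q$, then

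$$C_T(q)=\sqrt{12\alpha(1-\alpha)}\;W_T(q).$$

If $\alpha\in\{0,1\}$, then $C_T(q)=0$. So a shortlist is non-reversing exactly when $W_T$ and $W_B$ are never negative. For a continuous score, $W_T$ recomputes score ranks inside the tail, whereas $C_T$ keeps the deployed allocation. Section 5 treats this difference.

### 3.2 Outcome laws and their weights

**Definition 2** (Regular Law). *The law of $Y$ is regular if it is carried by an open interval on which it has a continuous positive density $f$, this density is monotone near each end of the interval, and $E|Y|^p<\infty$ for some $p\in(1,\infty)$.*

For a regular law we consider allocations with $E|H|^{p'}<\infty$, where $p'=p/(p-1)$. This includes all bounded allocations. A law is *unimodal* if $f$ is non-decreasing and then non-increasing, where either part may be empty.

Let $y(t)$ be the cutoff of $\mathcal T_t$, and put $\psi(t)=-y'(t)=1/f(y(t))$. Define

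$$e_T(t)=E[Y-y(t)\mid\mathcal T_t],\qquad e_B(t)=E[y(t)-Y\mid\mathcal B_{1-t}],\qquad d=e_T+e_B.$$

Thus $d(t)$ is the gap between the mean outcomes above and below the cutoff. By Fubini's theorem, the functions

$$L_T(t)=\frac{2e_T(t)}{t}=\frac2{t^2}\int_0^t r\psi(r)\,dr,\qquad L_B(t)=\frac{2e_B(t)}{1-t}=\frac2{(1-t)^2}\int_t^1(1-r)\psi(r)\,dr$$

are weighted averages of $\psi$ on the two sides of $t$. We enlarge them to

$$
\begin{aligned}
M_T(t)&=\sup_{0<s\le t}\frac{s^2\psi(s)+2\int_s^t r\psi(r)\,dr}{t^2},\\
M_B(t)&=\sup_{t\le s<1}\frac{(1-s)^2\psi(s)+2\int_t^s(1-r)\psi(r)\,dr}{(1-t)^2}.
\end{aligned}
$$

Put $M=\max(M_T,M_B)$ and $g=M-\psi$. Taking $s=t$ shows that $g\ge0$. The *tail weights* are

$$\lambda_T(t)=t\,g(t)\,\mathbf 1\{M_T(t)>M_B(t)\},\qquad \lambda_B(t)=(1-t)\,g(t)\,\mathbf 1\{M_B(t)>M_T(t)\}. \tag{2}$$

The *gain coefficient* is

$$\gamma=d(\theta)-\frac12\int_0^\theta(M-L_T)\,dt-\frac12\int_\theta^1(M-L_B)\,dt. \tag{3}$$

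Appendix A shows that $\gamma$ is finite and does not depend on $\theta\in(0,1)$. All these quantities depend only on the law of $Y$.

## 4 What Reversal Costs and Why It Occurs

### 4.1 Sum rule: how do rank statistics determine gain?

**Theorem 1** (Sum Rule). *Let $Y$ have a regular law.*

*(i) For every allocation $H$,*

$$6\operatorname{Cov}(H,Y)=\gamma\rho+\int_0^1\big[\lambda_T(t)\,C_T(t)+\lambda_B(t)\,C_B(1-t)\big]\,dt. \tag{4}$$

*(ii) Over all joint laws with this outcome marginal,*

$$\gamma=\inf\Big\{\frac{6\operatorname{Cov}(H,Y)}{\rho}:\ H\text{ non-reversing},\ \rho>0\Big\}.$$

*The infimum is unchanged if $H$ is restricted to shortlists, or to rank allocations. In particular, non-reversal excludes negative gain if and only if $\gamma\ge0$. Proof: Appendices A and B.*

*Intuition:* Where the outcome density is low, a small difference in rank corresponds to a large difference in outcome. Aggregate correlation ignores this variation, and the tail terms account for it. Part (ii) says that no identity with nonnegative tail weights can give aggregate correlation a larger coefficient.

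**The coefficient can be negative.** Take an equal mixture of $N(-a,1)$ and $N(a,1)$, and let $a\to\infty$. On $[1/4,1/2]$ we have $M\ge\psi(1/2)/4=\sqrt{2\pi}\,e^{a^2/2}/4$, while $L_T$ and $d(1/2)$ are $O(a)$. Both integrands in (3) are nonnegative, so $\gamma\to-\infty$. For well-separated modes, a shortlist can therefore lose value without reversing in any tail. Such a shortlist cannot be positively quadrant dependent with $Y$.

### 4.2 Unimodal outcomes: how much gain is guaranteed?

**Theorem 2** (Unimodal Laws). *If the law of $Y$ is regular and unimodal, then*

$$\gamma=\Delta_Y:=\inf_{0<t<1}\big\{E[Y\mid\mathcal T_t]-E[Y\mid\mathcal B_{1-t}]\big\}>0.$$

*There is a split point $\theta^*\in[0,1]$ such that, almost everywhere,*

$$\lambda_T=(2e_T-t\psi)\,\mathbf 1\{t<\theta^*\},\qquad \lambda_B=\big(2e_B-(1-t)\psi\big)\,\mathbf 1\{t>\theta^*\}.$$

*One may take $\theta^*=1/2$ if $f$ is symmetric, and $\theta^*=1$ if $f$ is non-increasing. Proof: Appendix C.*

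For the standard Laplace law, $e_T=t\psi=1$ on $(0,1/2)$ and $\Delta_Y=2$, which gives (1). For the standard exponential law only the top matters:

$$6\operatorname{Cov}(H,Y)=\rho+\int_0^1C_T(q)\,dq.$$

**Corollary 1** (Gain Guarantees). *Let the law of $Y$ be regular and unimodal.*

*(i) Let $S$ be a non-reversing shortlist with $0<P(S)<1$. Let $\mathrm{AUC}$ be the probability that an outcome drawn from $S$ exceeds an independent one drawn from $S^c$. Then*

$$E[Y\mid S]-E[Y\mid S^c]\ge(2\,\mathrm{AUC}-1)\,\Delta_Y.$$

*(ii) A non-reversing rank allocation satisfies*

$$\frac{\operatorname{Cov}(R,Y)}{\operatorname{Cov}(U,Y)}\ge c_Y\,\rho_S,\qquad c_Y=\frac{\Delta_Y}{6\operatorname{Cov}(U,Y)}\ge\frac13 .$$

*The constant $c_Y$ is optimal for each law, and $1/3$ is optimal over all such laws. Symmetric laws have $c_Y\ge2/3$. Gaussian laws have $c_Y=2\sqrt2/3\approx0.943$.*

*(iii) Let the score $F$ also have a regular unimodal law, and let both variables have finite variance. Suppose that $F$ is non-reversing in the tails of $Y$, and that $U$ is non-reversing in the tails of $F$. Then $\operatorname{Cov}(F,Y)\ge\Delta_F\Delta_Y\,\rho_S/3$. Proof: Appendix C.*

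Part (iii) covers score-proportional allocation and uses both the true and the predicted tails. With Gaussian marginals, it bounds Pearson correlation below by $8\rho_S/(3\pi)$, without joint normality.

### 4.3 Efficient markets: when is reversal forced?

If $E[Y\mid X]$ is constant, every allocation based on the features $X$ has zero gain. The features may still predict volatility or skewness, and hence ranks.

**Corollary 2** (Forced Reversal). *Let the law of $Y$ be regular with $\gamma>0$, as holds under unimodality. If $H$ has zero gain, then*

$$\int_0^1\big[\lambda_T(t)\,C_T(t)+\lambda_B(t)\,C_B(1-t)\big]\,dt=-\gamma\rho .$$

*Moreover, $H$ reverses in some tail unless $E[H\mid Y]$ is constant. A zero-gain shortlist is therefore either independent of $Y$, or has $W_T(q)<0$ or $W_B(q)<0$ for some $q$. Proof: Appendix C.*

More generally, among allocations with equal gain, each increase in $\rho$ lowers the weighted tail ordering by exactly $\gamma$ times that increase. This trade-off holds for every architecture and training loss.

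**Which tail?** If $f$ is non-increasing and $\rho>0$, Corollary 2 forces a reversal in the top. For other laws, dependence on outcome magnitude gives a sufficient condition for each tail.

**Proposition 1** (Magnitude Criterion). *Let $Y$ be atomless and $H$ integrable. Put $\rho_{\mathrm{mag}}=12\operatorname{Cov}(H,|2U-1|)$. Then*

$$\rho+\rho_{\mathrm{mag}}=2\int_{1/2}^1\frac{C_T(q)}q\,dq,\qquad \rho-\rho_{\mathrm{mag}}=2\int_{1/2}^1\frac{C_B(q)}q\,dq .$$

*Proof: Appendix C.*

An allocation that avoids extreme outcomes strongly enough, in the sense that $\rho_{\mathrm{mag}}<-\rho$, must reverse in a top group with $q>1/2$. This is a model-free counterpart of the direction–magnitude mechanism of Anonymous (2026).

## 5 When Does Re-Ranked $W_T$ Certify Gain?

In this section $F$ is atomless, and $C_T,C_B$ refer to its rank allocation $R$.

### 5.1 Does re-ranking matter under weak dependence?

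Let $K\varphi=E[\varphi(U)\mid R]$ act on square-integrable functions with mean zero. Let $\sigma_{12}$ be the supremum of the factors by which $K$ multiplies the areas of parallelograms. It is at most the squared maximal correlation of $F$ and $Y$. When $K$ is compact, it is the product of the two largest singular values.

**Proposition 2** (Re-Ranking Error). *For every $q\in(0,1]$,*

$$|W_T(q)-C_T(q)|\le\frac{\sqrt{3(1-q)}}{\pi q}\,\sigma_{12},$$

*and the same bound holds for the bottom group. Proof: Appendix D.*

In particular, (4) holds exactly with $W_T,W_B$ in place of $C_T,C_B$ when $K$ has rank one.

### 5.2 How large must $W_T$ be in general?

**Theorem 3** (Threshold One Half).

*(i) Let the law of $Y$ be regular and unimodal, and let $w\ge1/2$. If $W_T(q)\ge w$ and $W_B(q)\ge w$ for all $q\in(0,1]$, then*

$$E[Y\mid R>1/2]-E[Y]\ge\frac{2w-1}{3}\,E\,|Y-\operatorname{med}Y| .$$

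*(ii) For every $\delta>0$, there are a regular symmetric unimodal law and an atomless score $F$ with $E[Y\mid F]=0$, $\rho_S>1-\delta$, and*

$$W_T(q)>\tfrac12-\delta,\qquad W_B(q)>\tfrac12-\delta\qquad\text{for all }q\in(0,1].$$

*Proof: Appendix D.*

*Intuition:* Split a tail at random into two groups, and order each group perfectly. Its Spearman correlation is then at least $1/2$, however the groups are placed relative to each other. Moving deeper into the tail, winners can gradually pass from a high-scored group to a low-scored one while $W_T$ stays near or above $1/2$. A value above $1/2$ prevents the tail from drifting below the median score in this way.

## 6 Discussion

**Implications for practice.** Tail ordering is best reported with the deployed allocation held fixed, in both tails and over a range of fractions. Equation (4) then gives the weights with which to combine it with aggregate correlation. A gain guarantee needs nonnegative ordering only where those weights are positive. Since non-reversal depends on $Y$ only through its rank, it also certifies nonnegative gain for every strictly increasing utility of $Y$ whose law is regular and unimodal, for bounded allocations.

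**Limitations and future work.** All results concern one population law. We give no finite-sample tests and no new experiments. The guarantees do not follow from a single fraction such as $q=0.2$. The sum rule is consistent with the financial trade-off reported by Anonymous (2026), but attributing their data to it would require both tail profiles. The example in Theorem 3(ii) has very heavy tails. The corresponding threshold for a fixed law, such as the Gaussian, remains open.

## 7 Conclusion

For regular outcome laws, expected gain is an explicit combination of aggregate rank covariance and within-tail ordering, with nonnegative tail weights and an optimal leading coefficient. Under unimodality, positive rank covariance must therefore come with either positive gain or a reversed tail. When continuous scores are re-ranked inside each tail, the sharp threshold for certifying gain over these unimodal laws is one half.

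## A Sum Rule: Complete Proof

### A.1 Integrated covariances

Put $\tau=1-U$, so that $Y=y(\tau)$. Define

$$h(t)=E[H\mid\tau=t]-E[H],\qquad D(t)=\int_0^th,\qquad A(t)=\int_0^tD,\qquad \bar A(t)=\int_t^1D.$$

Then $D(1)=0$. From Definition 1,

$$t^2C_T(t)=12\int_0^t\Big(\frac t2-s\Big)h(s)\,ds,\qquad (1-t)^2C_B(1-t)=12\int_t^1\Big(\frac{1+t}2-s\Big)h(s)\,ds. \tag{5}$$

Integration by parts gives

$$t^2C_T(t)=12A-6tD,\qquad (1-t)^2C_B(1-t)=12\bar A-6(1-t)D,\qquad \rho=12(A+\bar A). \tag{6}$$

The first two identities can be written as

$$\Big(\frac{A}{t^2}\Big)'=-\frac{C_T(t)}{6t},\qquad \Big(\frac{\bar A}{(1-t)^2}\Big)'=\frac{C_B(1-t)}{6(1-t)}. \tag{7}$$

For a regular law, write $y(s)-y(1/2)=\int_s^{1/2}\psi$. By Hölder's inequality, $\int|h|\,|y-y(1/2)|<\infty$. Fubini's theorem therefore gives the absolutely convergent representation

$$\operatorname{Cov}(H,Y)=\int_0^1\psi D\,dt. \tag{8}$$

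### A.2 Properties of the weights

Write $O_T=\{M_T>M_B\}$ and $O_B=\{M_B>M_T\}$. Both sets lie in $\{g>0\}$. Replacing $Y$ by $-Y$ exchanges top with bottom and $t$ with $1-t$. We use this symmetry throughout.

**Lemma 1.** *For a regular law, $M$ is finite and continuous, and the following hold.*

*(a) The function $J_T=t^2(M-L_T)$ is nonnegative and non-decreasing. The function $J_B=(1-t)^2(M-L_B)$ is nonnegative and non-increasing.*

*(b) Each component $(a,b)$ of $\{g>0\}$ has a switching point $\theta\in[a,b]$ with $(a,\theta)\subset O_T$ and $(\theta,b)\subset O_B$.*

*(c) $M$ is locally Lipschitz, and almost everywhere*

$$\frac{\lambda_T}{t^2}=g-\frac{1-t}2M',\qquad \frac{\lambda_B}{(1-t)^2}=g+\frac t2M'. \tag{9}$$

*(d) $M-L_T$ is bounded near $0$, $M-L_B$ is bounded near $1$, and $\lambda_T,\lambda_B\in L^p(0,1)$.*

*Proof.* Near $0$, the function $\psi$ is either bounded, or non-increasing with limit $\infty$ at $0$. In the second case $s^2\psi(s)\le2\int_0^sr\psi(r)\,dr$. In both cases $s^2\psi(s)\to0$.

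Hence $\xi(s)=s^2(\psi(s)-L_T(s))$ is continuous with $\xi(0+)=0$, and

$$t^2\big(M_T(t)-L_T(t)\big)=\sup_{0<s\le t}\xi(s). \tag{10}$$

So $M_T$ is finite, continuous and at least $\max(\psi,L_T)$. Where $M_T>\psi$, the supremum in (10) exceeds $\xi(t)$ and is therefore locally constant. Since $(t^2L_T)'=2t\psi$, this and its symmetric counterpart give

$$M_T'=-\frac{2(M_T-\psi)}t\ \text{ on }\{M_T>\psi\},\qquad M_B'=\frac{2(M_B-\psi)}{1-t}\ \text{ on }\{M_B>\psi\}. \tag{11}$$

(a) The function $J_T$ dominates the nonnegative non-decreasing function (10), and equals it outside $O_B$. Hence $J_T(t)\ge J_T(s)$ whenever $t>s$ and $s\notin O_B$.

On $O_B$, (11) gives $J_T'=2tg+t^2M'>0$. If $s\in O_B$, then $J_T$ increases from $s$ until either $t$ or the right end of that component of $O_B$ is reached. From that endpoint the previous case applies. The claim for $J_B$ is symmetric.

(b) At a point with $M_T=M_B>\psi$, (11) gives $(M_T-M_B)'<0$. Thus every zero of $M_T-M_B$ in $(a,b)$ is a strict downward crossing, so there is at most one. Take it as $\theta$. If there is none, take the appropriate endpoint.

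(c) By (a), $t^2M$ is non-decreasing and $(1-t)^2M$ is non-increasing. For $s<t$,

$$\frac{s^2}{t^2}\le\frac{M(t)}{M(s)}\le\frac{(1-s)^2}{(1-t)^2},$$

so $M$ is locally Lipschitz. Differentiating $J_T$ and $J_B$ gives $-2g/t\le M'\le2g/(1-t)$ almost everywhere. Hence $M'=0$ almost everywhere on $\{g=0\}$, and (9) holds there. On $O_T\cup O_B$, (9) follows from (2) and (11). By (b), only countably many points remain.

(d) If $\psi$ is bounded near $0$, then so are $M_T$, $M_B$ and both weights.

Otherwise $\xi<0$ near $0$, so $M_T=L_T>\psi$ there. An initial interval then lies in one component of $\{g>0\}$. Its switching point is positive: if it were $0$, then $M$ would be increasing near $0$, although $M\ge\psi\to\infty$. Thus $M=L_T$ and $\lambda_B=0$ near $0$.

In both cases $M-L_T$ and $\lambda_B$ are bounded near $0$, and $\lambda_T\le tM\le2e_T+O(1)$. Hardy's inequality states that $\varphi\mapsto t^{-1}\int_0^t\varphi$ is bounded on $L^r(0,1)$ for $r>1$ (Hardy et al., 1934). It shows that $e_T(t)=t^{-1}\int_0^ty-y(t)$ belongs to $L^p$. The other endpoint is symmetric. ∎

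### A.3 Proof of Theorem 1(i)

**Step 1: a pointwise identity.** By (6) and (9), almost everywhere

$$\lambda_T(t)C_T(t)+\lambda_B(t)C_B(1-t)=g\,(\rho-6D)+\tfrac12M'\,(t\rho-12A).$$

Denote the left side by $I(t)$. Since $g=M-\psi$ and $A'=D$, this rearranges to

$$6\psi D=\Big(\psi-\frac M2\Big)\rho+I+\frac12\big[M\,(12A-t\rho)\big]'.$$

Integrate over $[a,b]\subset(0,1)$, and use $12A(b)=\rho-12\bar A(b)$. This gives

$$6\int_a^b\psi D=\gamma_{a,b}\,\rho+\int_a^bI-6M(a)A(a)-6M(b)\bar A(b), \tag{12}$$

where

$$\gamma_{a,b}=\int_a^b\Big(\psi-\frac M2\Big)dt+\frac{aM(a)+(1-b)M(b)}2.$$

**Step 2: the coefficient.** We have $e_T'=\psi-L_T/2$ and $e_B'=L_B/2-\psi$. For any $\theta\in(a,b)$, therefore,

$$
\begin{aligned}
\gamma_{a,b}={}&d(\theta)-\frac12\int_a^\theta(M-L_T)-\frac12\int_\theta^b(M-L_B)\\
&+\frac a2\,(M-L_T)(a)+\frac{1-b}2\,(M-L_B)(b).
\end{aligned}
$$

By Lemma 1(d), this tends to the finite value (3) as $a\downarrow0$ and $b\uparrow1$. Since $\gamma_{a,b}$ does not involve $\theta$, neither does its limit.

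**Step 3: the remaining terms.** By (5), $|C_T(t)|\le6t^{-1}\int_0^t|h|$. Hardy's inequality gives $C_T\in L^{p'}$, and likewise $C_B\in L^{p'}$. So $I$ is integrable by Lemma 1(d).

For the boundary term, Hölder's inequality gives

$$|A(a)|\le a\int_0^a|h|=o(a^{1+1/p}),\qquad a^2L_T(a)\le2\int_0^a\big(y-y(\tfrac12)\big)=O(a^{1-1/p}).$$

Since $M=L_T+O(1)$ near $0$, it follows that $M(a)A(a)\to0$. By symmetry, $M(b)\bar A(b)\to0$. Passing to the limit in (12) and using (8) proves (4). ∎

## B Optimality of the Coefficient

*Proof of Theorem 1(ii).* By (4), the infimum is at least $\gamma$. We construct bounded non-reversing allocations with $\rho=1$ and with $\int_0^1I$ arbitrarily small.

**Step 1: a family of non-reversing allocations.** For $\theta\in(0,1)$, put

$$\Phi(\theta,t)=\begin{cases}t^2/\theta,&t\le\theta,\\ 1-(1-t)^2/(1-\theta),&t\ge\theta.\end{cases}$$

The two pieces agree on $t=\theta$, as do their first partial derivatives. So $\Phi$ has a Lipschitz gradient when $\theta$ is restricted to a compact subinterval of $(0,1)$. Also $\kappa:=-\partial_\theta\Phi$ lies in $[0,1]$.

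Let $\vartheta:[0,1]\to(0,1)$ be smooth, non-decreasing and constant near both ends. Put $A(t)=\Phi(\vartheta(t),t)/12$. Then $A''$ is bounded, $A(0)=A'(0)=A'(1)=0$, and $A(1)=1/12$. Hence $H=A''(\tau)$ is a bounded allocation whose integrated covariance is $A$, and $\rho=1$. By (6),

$$t^2C_T(t)=\frac{(t-\vartheta)_+}{1-\vartheta}+\frac t2\,\kappa\vartheta',\qquad (1-t)^2C_B(1-t)=\frac{(\vartheta-t)_+}{\vartheta}+\frac{1-t}2\,\kappa\vartheta'.$$

So $H$ is non-reversing. Since $\lambda_T/t+\lambda_B/(1-t)\le g$,

$$\int_0^1I\le\int_0^1\Big[\frac{\lambda_T}{t^2}\,\frac{(t-\vartheta)_+}{1-\vartheta}+\frac{\lambda_B}{(1-t)^2}\,\frac{(\vartheta-t)_+}{\vartheta}\Big]dt+\frac12\int g\,d\vartheta. \tag{13}$$

**Step 2: matching the family to the weights.** On each component of $\{g>0\}$, let $\vartheta_0$ equal the switching point from Lemma 1(b). Where $g=0$, put $\vartheta_0(t)=t$. This function is non-decreasing. It satisfies $\vartheta_0(t)\ge t$ on $O_T$ and $\vartheta_0(t)\le t$ on $O_B$.

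For $\epsilon\in(0,1/2)$, let $\vartheta_\epsilon$ be $\vartheta_0$ clipped to $[\epsilon,1-\epsilon]$. It is constant near $0$. Indeed, either an initial interval lies in one component of $\{g>0\}$, or zeros of $g$ accumulate at $0$ and then $\vartheta_0(0+)=0$. The same holds near $1$. Thus the measure $d\vartheta_\epsilon$ is carried by a compact subset of $\{g=0\}$.

Apply (13) to mollifications of $\vartheta_\epsilon$, and let their width tend to zero. Since $g$ is continuous, the last term tends to $\frac12\int g\,d\vartheta_\epsilon=0$. The first integrand is bounded by $(\lambda_T+\lambda_B)/\epsilon^2$, so dominated convergence applies to it.

Both fractions involving $\vartheta_\epsilon$ are at most one. On $O_T$, the first vanishes unless $t>1-\epsilon$. On $O_B$, the second vanishes unless $t<\epsilon$. The limiting bound is therefore at most

$$\frac1{(1-\epsilon)^2}\Big(\int_{1-\epsilon}^1\lambda_T+\int_0^\epsilon\lambda_B\Big),$$

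which tends to zero with $\epsilon$.

**Step 3: shortlists and rank allocations.** Let $h$ be bounded with mean zero, and take $\eta>0$ small. A shortlist with $P(S\mid\tau=t)=1/2+\eta h(t)$ has centred conditional mean $\eta h$. A score $R$ with conditional density $1+\eta(2r-1)h(t)$ on $(0,1)$ is uniform and has centred conditional mean $\eta h/6$. Positive scaling of $h$ preserves non-reversal and the ratio of gain to $\rho$. So the infimum is the same in both classes.

Finally, every non-reversing allocation has $\rho=C_T(1)\ge0$. If $\gamma\ge0$, its gain is nonnegative by (4). If $\gamma<0$, the construction gives one with negative gain. ∎

## C Unimodal Laws and Their Consequences

*Proof of Theorem 2.* Unimodality means that $\psi$ is non-increasing and then non-decreasing. The same is true of $\xi$, because $\xi(t)-\xi(s)=\int_s^tr^2\,d\psi(r)$. So the supremum in (10) equals $\max(0,\xi(t))$, and $M_T=\max(L_T,\psi)$. Similarly, $M_B=\max(L_B,\psi)$.

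For each $t$, we have $\psi\ge\psi(t)$ throughout at least one of $(0,t)$ and $(t,1)$. Hence $\psi\le\max(L_T,L_B)$, and

$$M=\max(L_T,L_B).$$

At each point, one of $J_T,J_B$ therefore vanishes. By Lemma 1(a), there is $\theta^*\in[0,1]$ with $M=L_T$ on $(0,\theta^*)$ and $M=L_B$ on $(\theta^*,1)$. On these intervals $M'=-2g/t$ and $M'=2g/(1-t)$, respectively. Equation (9) then gives the stated weights.

Formula (3) gives $\gamma\le d(\theta)$ for every $\theta$. Both of its integrals tend to zero as $\theta\to\theta^*$, using Lemma 1(d) if $\theta^*$ is an endpoint. Thus $\gamma=\inf d=\Delta_Y$. Positivity follows from

$$d(\theta)=\int_0^1\psi(t)\min\Big(\frac t\theta,\frac{1-t}{1-\theta}\Big)dt\ge\int_0^1t(1-t)\psi(t)\,dt=2\operatorname{Cov}(U,Y), \tag{14}$$

where the last equality is (8) with $H=U$.

If $f$ is symmetric, then $L_T(1/2)=L_B(1/2)$. Both $J_T$ and $J_B$ vanish at $1/2$, so $\theta^*=1/2$ is valid. If $f$ is non-increasing, so is $\psi$. Then $L_T\ge\psi\ge L_B$, and $\theta^*=1$ is valid. ∎

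*Proof of Corollary 1.* Theorems 1 and 2 give $6\operatorname{Cov}(H,Y)\ge\Delta_Y\rho$ for every non-reversing $H$.

(i) Put $\alpha=P(S)$. Then $E[U\mid S]=\alpha/2+(1-\alpha)\mathrm{AUC}$, so $\rho=6\alpha(1-\alpha)(2\,\mathrm{AUC}-1)$. The gain equals $\alpha(1-\alpha)(E[Y\mid S]-E[Y\mid S^c])$. Substitution proves the claim.

(ii) The inequality is immediate, and Theorem 1(ii) shows that $c_Y$ is optimal. By (14), $c_Y\ge1/3$. For a symmetric law, $\Delta_Y=2\int\psi\min(t,1-t)\,dt\ge4\operatorname{Cov}(U,Y)$. For the standard Gaussian, $\Delta_Y=2\sqrt{2/\pi}$ and $\operatorname{Cov}(U,Y)=1/(2\sqrt\pi)$.

For the Pareto law $y(t)=t^{s-1}$ with $0<s<1$, we have $\Delta_Y=(1-s)/s$ and $2\operatorname{Cov}(U,Y)=(1-s)/(s(1+s))$. So $c_Y=(1+s)/3$, which tends to $1/3$ as $s\downarrow0$.

(iii) Apply the inequality with outcome $Y$ and allocation $F$, and then with outcome $F$ and allocation $U$:

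$$\operatorname{Cov}(F,Y)\ge2\Delta_Y\operatorname{Cov}(F,U)\ge\tfrac13\Delta_Y\Delta_F\,\rho_S.\qquad∎$$

*Proof of Corollary 2.* The displayed identity is (4). Suppose that $H$ is non-reversing. Every term on the right of (4) is then nonnegative, so $\rho=0$.

By (7), $A/t^2$ is non-increasing. It vanishes at $t=1$, so $A\ge0$. By symmetry, $\bar A\ge0$. Since $A+\bar A=\rho/12=0$, we obtain $A\equiv0$, and so $h=0$ almost everywhere. For an indicator, a constant $E[H\mid Y]$ means independence from $Y$. ∎

*Proof of Proposition 1.* Since $|2U-1|=2(1/2-\tau)_++2(\tau-1/2)_+$,

$$\rho_{\mathrm{mag}}=24\big(A(\tfrac12)-\bar A(\tfrac12)\big)=48A(\tfrac12)-2\rho.$$

Integrating (7) over $[1/2,1]$ gives $48A(1/2)=\rho+2\int_{1/2}^1C_T(q)\,dq/q$. This proves the first identity. Apply it to $(-H,-Y)$ for the second. ∎

## D Re-Ranked Scores

### D.1 Proof of Proposition 2

Put

$$\varphi_1=\mathbf 1_{\mathcal T_q}/q-1,\qquad \varphi_2=(V-\tfrac12)\mathbf 1_{\mathcal T_q}/q,\qquad u=K\varphi_1,\qquad v=K\varphi_2.$$

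All four functions have mean zero. Given $\mathcal T_q$, the distribution function of $R$ is $r+\int_0^ru$. Therefore

$$W_T(q)-C_T(q)=12\beta(u,v),\qquad \beta(u,v)=\int_0^1v(r)\int_0^ru(s)\,ds\,dr.$$

Wirtinger's inequality states that $\|z-\int z\|_2\le\|z'\|_2/(2\pi)$ when $z(0)=z(1)$ (Hardy et al., 1934). It gives $|\beta(u,v)|\le\|u\|_2\|v\|_2/(2\pi)$.

Since $\beta(u,u)=0$, we may replace $v$ by its component orthogonal to $u$. So $2\pi|\beta(u,v)|$ is at most the area spanned by $u$ and $v$. That area is at most

$$\sigma_{12}\|\varphi_1\|_2\|\varphi_2\|_2=\sigma_{12}\sqrt{\frac{1-q}q}\,\frac1{\sqrt{12q}}.$$

This proves the bound. The bottom group is symmetric. ∎

### D.2 Proof of Theorem 3(i)

Within any tail, let $(F',V')$ be an independent copy of $(F,V)$. The centred within-tail rank of $F$ is $\frac12E[\operatorname{sign}(F-F')\mid F]$. So the Spearman correlation in that tail is

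$$W=3E\big[\operatorname{sign}(F-F')(V-V')\big]. \tag{15}$$

**Step 1: one tail.** Split the tail at its own median score. Let $m$ be the mean of $V$ in the upper half, so that the mean in the lower half is $1-m$. Pairs from different halves contribute $m-1/2$ to the expectation in (15).

Let $G_0,G_1$ be the distribution functions of $V$ in the two halves. Their average is the uniform distribution function. By concavity, pairs from the same half contribute at most

$$\frac12\sum_{j=0}^1\int_0^1G_j(1-G_j)\,dv\le\int_0^1v(1-v)\,dv=\frac16.$$

Hence $W\le3(m-1/2)+1/2$. The hypothesis $W\ge w$ gives $m\ge1/2+\eta$, where $\eta=(2w-1)/6\ge0$.

**Step 2: passing between tails.** Let $S=\{R>1/2\}$, and put

$$\alpha(q)=P(S\mid\mathcal T_q),\qquad x(q)=2E[V\mathbf 1_S\mid\mathcal T_q]=\frac2{q^2}E\big[\mathbf 1_S\,(q-\tau)_+\big].$$

If $\alpha(q)\ge1/2$, then $S$ contains the upper half of $\mathcal T_q$ up to a null set. In that case Step 1 gives $x(q)\ge1/2+\eta$.

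Define $z(q)=q^2(x(q)-1/2-\eta)$. Then $z'(q)=2q(\alpha(q)-1/2-\eta)$. If $z(q)<0$, then $\alpha(q)<1/2$, and so $z'(q)<0$. Once negative, $z$ would therefore remain negative up to $q=1$. But $\alpha(1)=1/2$ gives $z(1)\ge0$. Hence $z\ge0$ on $(0,1]$.

Use the notation of Appendix A for $H=\mathbf 1_S$. We have shown that

$$\int_0^qD=\frac{q^2}2\Big(x(q)-\frac12\Big)\ge\frac{\eta q^2}2.$$

The same argument for $(-F,-Y)$ gives $\int_{1-q}^1D\ge\eta q^2/2$.

**Step 3: from ranks to outcomes.** By Step 2, $\widetilde D(t)=D(t)-\eta\min(t,1-t)$ has a nonnegative integral over every initial and every final subinterval of $(0,1)$. By unimodality, each set $\{\psi>c\}$ is a disjoint union of one interval of each kind, either of which may be empty.

Integrating over $c>0$ gives $\int\psi\widetilde D\ge0$. Fubini's theorem applies because $|\widetilde D|\le(1+\eta)\min(t,1-t)$ and

$$\int_0^1\psi(t)\min(t,1-t)\,dt=E\,|Y-\operatorname{med}Y|<\infty.$$

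By (8), $E[Y\mid S]-E[Y]=2\int\psi D\ge2\eta\,E|Y-\operatorname{med}Y|$. ∎

### D.3 Proof of Theorem 3(ii)

**Step 1: the outcome.** Fix $0<\epsilon<1/3$, and put $s=\epsilon(1+\epsilon)/(1-\epsilon)\in(0,1)$. Let $Z=2\min(\tau,1-\tau)$, which is uniform, and define

$$Y=\operatorname{sign}(\tfrac12-\tau)\,(Z^{s-1}-1).$$

Then $P(|Y|>r)=(1+r)^{-1/(1-s)}$. This law is regular, symmetric and unimodal.

Given $\tau$, call a candidate *kept* with probability $Z^\epsilon$, and *moved* otherwise. Our choice of $s$ gives $(s+\epsilon)(1+\epsilon)=2s$, so

$$E\big[|Y|Z^\epsilon\big]=\frac{1-s}{(s+\epsilon)(1+\epsilon)}=\frac{1-s}{2s}=\frac12E|Y|.$$

Consider the four classes defined by the sign of $Y$ and by being kept or moved. When weighted by $|Y|$, each has mass $E|Y|/4$ and a positive density on its half-line.

**Step 2: the score.** Let $\phi_+:(0,\infty)\to(-\infty,0)$ be the increasing bijection that carries the weighted law of the moved positive outcomes to that of the kept negative outcomes. Let $\phi_-:(-\infty,0)\to(0,\infty)$ be the increasing bijection that carries the weighted law of the moved negative outcomes to that of the kept positive outcomes.

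Set $F=Y$ for kept candidates. For moved candidates, set $F=\phi_\pm(Y)$ according to the sign of $Y$. This score is atomless. For every bounded measurable $\varphi$, the contribution of each moved class to $E[Y\varphi(F)]$ cancels that of the opposite kept class. Hence $E[Y\mid F]=0$.

**Step 3: two facts about Spearman correlation.** First, let $f_0,f_1$ be strictly increasing, and let $B\in\{0,1\}$ be independent of $V$. Then the score $f_B(V)$ has Spearman correlation at least $1/2$ with $V$.

To see this, condition (15) on the two labels. Equal labels give the value $1$. For unequal labels, $\operatorname{sign}(f_i(V)-f_j(V'))$ is non-decreasing in $V$ and non-increasing in $V'$. Its covariance with $V-V'$ is therefore nonnegative. The total is at least $P(B=0)^2+P(B=1)^2\ge1/2$.

Second, if two atomless scores differ with probability at most $r$, then (15) shows that their Spearman correlations with $V$ differ by at most $12r$.

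**Step 4: all tail fractions.** For $q\le1/2$, all outcomes in $\mathcal T_q$ are positive almost surely, and $Z$ is conditionally uniform on $(0,2q)$. Replace the keeping probability $Z^\epsilon$ by the constant $(2q)^\epsilon$. The two labellings can be coupled to differ with conditional probability $(2q)^\epsilon\epsilon/(1+\epsilon)\le\epsilon$. By Step 3, $W_T(q)\ge1/2-12\epsilon$.

For $q>1/2$, the moved share of $\mathcal T_q$ is at most $2E[1-Z^\epsilon]\le2\epsilon$. Comparison with the score $Y$ gives $W_T(q)\ge1-24\epsilon$. This includes $\rho_S=W_T(1)$.

The bottom groups are symmetric. Choosing $\epsilon<\delta/24$ completes the proof. ∎
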